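# Absorbing Perturbations for Monotone Tracking in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm is *monotone* if raising the rewards of an arm never lowers the probability of playing that arm. Monotone algorithms can be turned into truthful pay-per-click auctions. Recent monotone algorithms have near-optimal regret against the best fixed arm, but when the best arm changes over time, restarting them gives only a bound of order $n^{2/3}$ over $n$ rounds. We construct a monotone algorithm for $k$-armed adversarial bandits with regret $\tilde{\mathcal O}(\sqrt{kn})$ on every time interval. Given $S$, it yields regret $\tilde{\mathcal O}(\sqrt{Skn})$ against every sequence of arms with $S$ segments. Up to logarithmic factors, this is optimal even without monotonicity. The algorithm follows the perturbed leader over dyadic schedules and takes its importance weights out of the perturbation itself, so that the estimation noise cancels in distribution.

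## 1 Introduction

We study *adversarial multi-armed bandits under a monotonicity constraint*. In each of $n$ rounds, a learner plays one of $k$ arms and sees only that arm's reward. The constraint comes from pay-per-click auctions, where arms are advertisers and a reward is a bid multiplied by a click. Truthful payments can exist only if a higher bid never reduces an advertiser's expected number of clicks. An allocation rule with this property for every realization of the clicks is called *ex-post monotone*.

Babaioff et al. (2014) and Devanur and Kakade (2009) showed that deterministic truthful mechanisms suffer regret $\Omega(n^{2/3})$. Babaioff et al. (2015) then proved that, with randomized payments, monotonicity is also sufficient for truthfulness. They gave an ex-post monotone rule with regret $\tilde{\mathcal O}(\sqrt{kn})$ for i.i.d. clicks. Slivkins (2011) posed the design of monotone bandit algorithms as an open problem. For adversarial clicks, the best bound long remained $\mathcal O((k\ln k)^{1/3}n^{2/3})$ (Babaioff et al., 2014). It was recently improved to $\mathcal O(\sqrt n)$ for two arms (Omar, 2026) and to $\mathcal O(\sqrt{kn\ln(2k)})$ in general (arXiv:2612.32604).

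These bounds compare the learner with one fixed arm. When click rates change, a more natural benchmark is a sequence of arms with $S$ segments. Without monotonicity, Exp3.S (Auer et al., 2002) has regret $\tilde{\mathcal O}(\sqrt{Skn})$ against this benchmark. With monotonicity, the best bound we know of comes from restarting a fixed-arm algorithm every $\tau$ rounds:
$$\min_\tau\ \mathcal O\Big(S\tau+n\sqrt{k\ln (2k)/\tau}\Big)=\tilde{\mathcal O}\big((Sk)^{1/3}n^{2/3}\big).$$
This leaves open whether a monotone algorithm can track the best arm at the square-root rate, even when the best arm changes only once.

There are two obstacles. First, tracking requires forgetting, and the usual way of forgetting can penalize an arm for an earlier reward, even under full information. Second, a better arm causes its rivals to be sampled less. This changes the noise in their estimates, with an effect that has no definite sign.

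Our contributions are as follows.

1. We show that following the leader over *dyadic schedules* forgets the past while preserving monotonicity.
2. We introduce *absorbing perturbations*. With them, the action probabilities of a bandit algorithm match those of a full-information Follow-the-Perturbed-Leader (FTPL) algorithm, up to a polynomially small error.
3. We obtain an exactly monotone algorithm with regret $\mathcal O(\sqrt{kn}\ln^{5/2}(kn))$ on every interval. It gives a truthful auction with switching regret $\mathcal O(\sqrt{Skn}\ln^{5/2}(kn))$. For $S=1$, the fixed-arm bound above remains better by logarithmic factors.

Several ingredients come from earlier work. The be-the-leader and density-ratio arguments follow Kalai and Vempala (2005). Dyadic schedules underlie partition tree weighting (Veness et al., 2013), and our pruning resembles that of Killick et al. (2012). Geometric importance weights were used by Neu and Bartók (2013). Learning only from a designated arm in each round appears in Babaioff et al. (2015) and in Komiyama et al. (2025), who also treat sampling noise as a perturbation, though one whose law depends on the data. Removing a small monotonicity error by mixing in a strictly monotone rule follows Hartline and Lucier (2010).

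Section 2 defines the problem, and Section 3 states the algorithm and its guarantees. Section 4 proves monotonicity under full information, and Section 5 passes to bandit feedback. Section 6 completes the analysis, and Section 7 lists open questions.

## 2 Problem Setting

An instance consists of $k\ge2$ arms, a horizon $n$, and an unknown table $y\in[0,1]^{n\times k}$ fixed before play. In round $t\in[n]:=\{1,\dots,n\}$, the learner chooses $a_t\in[k]$, possibly at random, and observes $y_{t,a_t}$. All probabilities refer to the learner's randomness.

The *interval regret* (Hazan and Seshadhri, 2009) and the *switching regret* are
$$R_n^{\rm int}:=\max_{I,\,j}\sum_{t\in I}\big(y_{t,j}-\mathbb E\,y_{t,a_t}\big),\qquad R_n^{S}:=\max_{j_1,\dots,j_n}\sum_{t=1}^n\big(y_{t,j_t}-\mathbb E\,y_{t,a_t}\big).$$
The first maximum is over intervals $I\subseteq[n]$ and arms $j$. The second is over sequences that change arm at most $S-1$ times.

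**Definition 1 (Monotone Algorithm).** An algorithm is *monotone* if, for all rounds $s,t$ and every arm $i$, the probability $\mathbb P(a_t=i)$ is nondecreasing in $y_{s,i}$, whatever the other entries of $y$.

In an auction with bids $b\in[0,1]^k$ and clicks $\rho\in\{0,1\}^{n\times k}$, we run the algorithm on $y_{t,j}=b_j\rho_{t,j}$. Advertiser $i$ receives $\sum_t\rho_{t,i}\mathbb P(a_t=i)$ clicks in expectation. Under Definition 1, this is nondecreasing in $b_i$ for every $\rho$, so the allocation rule is ex-post monotone.

## 3 Main Results

We first define the perturbations and the schedules that the algorithm uses.

**Definition 2 (Absorbing Perturbation).** Let $G_1,\dots,G_m$ be independent geometric variables on $\{1,2,\dots\}$ with mean $1/\gamma$. The *$(m,\gamma)$-absorbing perturbation* is the random function
$$W(c):=\sum_{r=c+1}^m G_r,\qquad c=0,1,2,\dots,$$
where an empty sum is zero.

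The argument $c$ will count successes that were each recorded with probability $\gamma$. Every recorded success removes one term of $W$, and that term serves as its importance weight.

**Dyadic schedules.** Let $n=2^H$, and let $\mathcal T$ be the binary tree of dyadic intervals of $[n]$, whose leaves are single rounds. We write $v^-,v^+$ for the children of a node $v$. A *schedule on $v$* is a partition of $v$ into nodes, called blocks, each labeled with an arm. Given an array of scores $X\in\mathbb R^{\mathcal T\times[k]}$, the *value* of a schedule is the sum of the scores of its labeled blocks.

Let $M_v(X)$ be the largest value of a schedule on $v$. Then
$$M_v(X)=\max\Big\{\max_jX_{v,j},\ M_{v^-}(X)+M_{v^+}(X)\Big\},\tag{1}$$
with the second term omitted at leaves. The *gap* of arm $j$ on $v$ is $\Delta_{v,j}(X):=M_v(X)-X_{v,j}$.

Let $V_{t,j}(X)$ be the largest value of a schedule on $[n]$ that assigns arm $j$ to round $t$. The *leader* $\ell_t(X)$ is the smallest $j$ maximizing $V_{t,j}(X)$.

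**The Monotone Tracking FTPL algorithm.** Set
$$L=\ln(32k^2n^3),\qquad \sigma=H\sqrt{nL/k},\qquad \eta=L/\sigma,\qquad \Lambda=12(H+1)\sigma,$$
and, for every node $v$,
$$\gamma_v=\max\Big\{\eta,\frac{|v|}{H^2n}\Big\},\qquad m_v=\Big\lceil \frac{8\gamma_v^2\sigma^2}{L}\Big\rceil,\qquad \beta_v=\frac{m_v}{\gamma_v}-6\sigma .$$
A pair $(v,j)$ is *active at round $t$ under $X$* if $\Delta_{w,j}(X)\le\Lambda$ for every node $w\subsetneq v$ with $w\subseteq[t-1]$. A node collects data about an arm only while the pair is active.

We also use an auxiliary *linear rule*. It draws $\tau\in[n]$ and $J\in[k]$ uniformly and independently, and plays $J$ through round $\tau$. With probability $y_{\tau,J}$, it keeps playing $J$ afterwards. Otherwise, it plays uniformly at random.

**Algorithm 1: Monotone Tracking FTPL (MT-FTPL)**

With probability $1/n$, follow the linear rule in all rounds. Otherwise, run the following *main branch*.

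1. For each pair $(v,j)$, draw an independent $(m_v,\gamma_v)$-absorbing perturbation $W_{v,j}$, and set $c_{v,j}=0$.
2. For $t=1,\dots,n$:
   1. Let $\hat X^t_{v,j}=\beta_v-W_{v,j}(c_{v,j})$ for all $(v,j)$.
   2. Independently draw $J_t$ uniform on $[k]$, $U_t$ uniform on $(0,1]$, and $B_{t,v}\sim\mathrm{Bernoulli}(\gamma_v)$ for each $v\ni t$.
   3. Let $\mathcal V_t$ be the set of nodes $v\ni t$ such that $B_{t,v}=1$ and $(v,J_t)$ is active at $t$ under $\hat X^t$.
   4. If $\mathcal V_t$ is empty, play $\ell_t(\hat X^t)$.
   5. Otherwise, play $J_t$. If $U_t\le y_{t,J_t}$, increase $c_{v,J_t}$ by one for every $v\in\mathcal V_t$.

**Performance guarantees.**

**Theorem 3 (Interval Regret of MT-FTPL).** *Assume that $n=2^H\ge64kL$. Then MT-FTPL is monotone, and for every table $y$,*
$$R_n^{\rm int}\le 62H^2\sqrt{knL}+2 .$$

**Theorem 4 (Switching Regret).** *There is a universal constant $C$ such that, for all $k\ge2$, $n\ge1$ and $S\in[n]$, a monotone algorithm that is given $k,n,S$ achieves*
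$$R_n^S\le C\sqrt{Skn}\,\ln^{5/2}(kn)\qquad\text{for every table }y.$$

When $n\ge Sk$, every algorithm has worst-case switching regret $\Omega(\sqrt{Skn})$. This follows by concatenating $S$ independent copies of the lower-bound instance of Auer et al. (2002). Monotonicity therefore costs at most a polylogarithmic factor.

**Corollary 5 (Truthful Tracking).** *For values per click in $[0,1]$, there is a pay-per-click mechanism with the following properties for every click table. Truthful bidding maximizes each advertiser's expected utility, whatever the other bids. A truthful advertiser never has negative utility. Under truthful bids, the expected welfare is within $\mathcal O(\sqrt{Skn}\ln^{5/2}(kn))$ of that of the best sequence of advertisers with at most $S$ segments.*

Except in the proofs of Theorem 4 and Corollary 5, we assume that $n=2^H\ge64kL$. We then have
$$H\ge7,\qquad \sigma\ge1,\qquad \eta\le\frac1{8H},\qquad \gamma_v\le\frac18,\qquad \frac{\eta n}{k}=\frac{\sigma}{H^2}.\tag{2}$$

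## 4 Monotone Forgetting

In this section, we explain why the usual tracking update is unsuitable and show that dyadic schedules avoid its defect.

### 4.1 Fixed-Share Style Updates

Fixed Share (Herbster and Warmuth, 1998) keeps every arm within a bounded distance of the leader. Consider its hard-maximum analogue: add the rewards to the scores, then raise each score to at least the largest score minus 2.

Take three arms with zero scores. Give them the rewards $(1,0,1)$ twice, $(x,0,0)$ once with $x\in[0,1]$, $(0,1,1)$ three times, and $(1,1,0)$ three times. The scores after these four phases are
$$(2,0,2),\qquad(2+x,\,x,\,2),\qquad(3,\,3+x,\,5),\qquad(6,\,6+x,\,5).$$
Arm 1 ends as a leader only if $x=0$. Its extra reward was passed to arm 2 and then erased from its own score.

### 4.2 Following the Leader over Dyadic Schedules

When the scores at round $t$ are $X$, the main branch plays arm $i$ with probability
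$$p_{t,i}(X):=q_{t,i}(X)+\Big(1-\sum_jq_{t,j}(X)\Big)\mathbf 1\{\ell_t(X)=i\},\tag{3}$$
where
$$q_{t,j}(X):=\frac1k\Big(1-\prod_{v\ni t:\ (v,j)\text{ active at }t\text{ under }X}(1-\gamma_v)\Big).$$
A unit reward for arm $i$ in round $s$ corresponds to adding the array $D^{s,i}$, with entries $D^{s,i}_{v,j}:=\mathbf 1\{s\in v,\ j=i\}$.

**Proposition 6.** *For every array $X$, every arm $i$ and all $s<t$, we have $p_{t,i}(X+D^{s,i})\ge p_{t,i}(X)$.*

*Proof.* Adding $D^{s,i}$ raises the value of each schedule by 0 or 1. For $v\ni s$, the quantity $M_v$ thus rises by some $\delta_v\in[0,1]$. Hence $\Delta_{v,i}$ does not increase, and $\Delta_{v,j}$ does not decrease for $j\ne i$. Gaps on the other nodes are unchanged. It follows that $q_{t,i}$ does not decrease and $q_{t,j}$ does not increase for $j\neq i$.

Let $\mathrm{sib}(v)$ be the set of siblings of the non-root nodes on the path from the root to $v$. These nodes partition $[n]\setminus v$, and every node disjoint from $v$ lies in one of them. Therefore
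$$V_{t,j}(X)=\max_{v\ni t}\Big\{X_{v,j}+\sum_{u\in\mathrm{sib}(v)}M_u(X)\Big\}.\tag{4}$$
Let $u^*$ be the largest node containing $s$ but not $t$, and consider the term of (4) indexed by $v$.

- If $s\in v$, the term rises by $\mathbf 1\{j=i\}$.
- If $s\notin v$, then $u^*\in\mathrm{sib}(v)$ and the term rises by $\delta_{u^*}$, which depends on neither $v$ nor $j$.

So $V_{t,i}$ rises by at least $\delta_{u^*}$, while every other $V_{t,j}$ rises by at most $\delta_{u^*}$. If $i$ was the leader, it remains the leader.

Finally, $p_{t,i}$ equals $q_{t,i}\le1/k$ when $i$ is not the leader, and $1-\sum_{j\ne i}q_{t,j}\ge1/k$ when it is. The claim follows. $\blacksquare$

### 4.3 An Ideal Algorithm

Define $z_{t,j}:=\mathbf 1\{J_t=j,\ U_t\le y_{t,j}\}$, whether or not the learner observes it. The vectors $z_t$ are independent, each has at most one nonzero entry, and $\mathbb Ez_{t,j}=y_{t,j}/k$. Write $N_j(K):=\sum_{s\in K}z_{s,j}$. For $t\in[n+1]$, the *ideal scores* are
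$$X^t_{v,j}:=N_j(v\cap[t-1])+\xi_{v,j},\qquad\text{where }\ \xi_{v,j}:=\beta_v-W_{v,j}(0).$$
These are the scores of an FTPL algorithm that sees all of $z$ and uses a perturbation $\xi$ independent of $z$. Its action probabilities are
$$\pi_{t,i}(y):=\mathbb E\,p_{t,i}(X^t).$$
With all random draws fixed, raising $y_{s,i}$ for $s<t$ either leaves $X^t$ unchanged or adds $D^{s,i}$ to it. By Proposition 6, $\pi_{t,i}$ is nondecreasing in $y_{s,i}$.

## 5 From Full Information to Bandit Feedback

The actual scores differ from the ideal ones in two ways: successes are subsampled, and inactive pairs receive no data. We show that the first difference is absorbed by the perturbation and that the second does not affect decisions.

### 5.1 Absorbing the Estimation Noise

**Lemma 7.** *Let $W$ be an $(m,\gamma)$-absorbing perturbation, and let $c\sim\mathrm{Binomial}(N,\gamma)$ be independent of $W$. Then $W(c)$ has the same law as $\max\{W(0)-N,0\}$.*

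*Proof.* Toss independent coins that land heads with probability $\gamma$. The position $\tau$ of the $m$-th head has the law of $W(0)$. The number $c'$ of heads in the first $N$ tosses has the law of $c$. Given $c'=r<m$, the variable $\tau-N$ is the waiting time for $m-r$ further heads, so it has the law of $W(r)$. Given $c'=r\ge m$, we have $\tau\le N$ and $W(r)=0$. $\blacksquare$

Thus, as long as the perturbation is not exhausted, a subsampled score is distributed as the true count plus noise whose law does not depend on the data. The next lemma shows that exhaustion is rare and that the noise is small and smooth. Let
$$\mathcal E:=\{-12\sigma\le\xi_{v,j}\le0\ \text{ for all }v,j\},\qquad \mathcal F:=\{W_{v,j}(0)>N_j(v)\ \text{ for all }v,j\},\qquad \varepsilon:=\frac1{5kn^2}.$$

**Lemma 8.** *(a) We have $\mathbb P(\mathcal E\cap\mathcal F)\ge1-\varepsilon$.*

*(b) The mass function $f_v$ of $W_{v,j}(0)$ satisfies $f_v(x)\le(1+6\eta)f_v(x-1)$ for every integer $x\ge\beta_v$.*

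The proof is a direct computation, given in Appendix B.

### 5.2 Dropping Inactive Pairs

**Proposition 9.** *For all $y$, $t$ and $i$, the main branch satisfies $|\mathbb P(a_t=i)-\pi_{t,i}(y)|\le\varepsilon$.*

*Proof sketch.* Suppose that arm $j$ has a gap larger than $\Lambda$ on a finished node $w\subsetneq v$. On $\mathcal E$, the block $(v,j)$ is then beaten by the schedule that is optimal on $w$ and plays $j$ on the rest of $v$, whatever rewards come later. No optimal schedule uses this block, so its missing data are never needed. An induction over the tree shows that the algorithm acts as if it had recorded every subsampled success. Lemma 7 then identifies the law of its scores. The full proof is in Appendix C. $\blacksquare$

## 6 Analysis of MT-FTPL

We now bound the regret of the ideal algorithm, transfer the bound to MT-FTPL, and remove the error $\varepsilon$ from the monotonicity guarantee.

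### 6.1 Interval Regret and Exact Monotonicity

**Proposition 10.** *For every table $y$, interval $I$ and arm $j$,*
$$\sum_{t\in I}\Big(y_{t,j}-\sum_i\pi_{t,i}(y)\,y_{t,i}\Big)\le62H^2\sqrt{knL}+2kn\varepsilon .$$

*Proof sketch.* We measure rewards by $z$ and multiply by $k$ at the end. A schedule can be redirected to arm $j$ using $2H$ new blocks, which costs $\mathcal O(H\sigma)$. Lemma 8(b) shows that the leader is stable. While a pair is active, its arm trails the leader by at most $\mathcal O(H^2\sigma)$. The rates of the nodes with $\gamma_v>\eta$ sum to $\mathcal O(1/H)$, so their exploration also costs $\mathcal O(H\sigma)$. The other nodes explore too rarely to matter. See Appendix D for the full proof. $\blacksquare$

*Proof of Theorem 3.* By Propositions 9 and 10, the main branch has regret at most $62H^2\sqrt{knL}+3kn\varepsilon$ on any interval, and $3kn\varepsilon\le1$. The linear rule is used with probability $1/n$ and adds at most 1. This proves the regret bound.

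For monotonicity, fix $i$ and $s<t$, since the entries with $s\ge t$ do not affect $a_t$. The main branch depends on $y_{s,i}$ only through the bit $\mathbf 1\{U_s\le y_{s,i}\}$ on the event $J_s=i$. Its probability of playing $i$ in round $t$ is therefore affine in $y_{s,i}$. The slope is the difference between the values at $y_{s,i}=1$ and $y_{s,i}=0$. By Proposition 9 and the monotonicity of $\pi_{t,i}$, this slope is at least $-2\varepsilon$.

Under the linear rule,
$$\mathbb P(a_t=i)=\frac1k+\frac1{kn}\sum_{r<t}\Big(y_{r,i}-\frac1k\sum_jy_{r,j}\Big),$$
whose slope in $y_{s,i}$ is at least $1/(2kn)$. The slope for MT-FTPL is thus at least
$$\frac1{2kn^2}-\frac2{5kn^2}>0.\qquad\blacksquare$$

**Running time.** Since $m_v\le9L+9|v|^2/(H^2kn)$, initialization draws $\mathcal O(knL)$ geometric variables. Round $t$ changes scores only at the $H+1$ nodes containing $t$. By (1) and (4), the values $M_v$, the active pairs and the leader can be updated in $\mathcal O(kH)$ operations. The total cost is $\mathcal O(kn\ln(kn))$ arithmetic operations and random draws.

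### 6.2 Switching Regret and Truthful Auctions

*Proof of Theorem 4.* Let $n'$ be the smallest power of two with $n'\ge n/S$, so that $n'<2n/S$. Let $L'=\ln(32k^2n'^3)$. Split the rounds into at most $S$ epochs of length $n'$, padding the last one with zero rewards.

If $n'\ge64kL'$, run a fresh copy of MT-FTPL in each epoch. Otherwise, play uniformly at random, which has regret at most $n'\le8\sqrt{kn'L'}$ on any part of an epoch. In both cases the algorithm is monotone, and its regret on any interval inside an epoch is $\mathcal O(\sqrt{kn/S}\ln^{5/2}(kn))$. The epochs cut a sequence with $S$ segments into at most $2S$ such intervals. Summing over them gives the bound. $\blacksquare$

*Proof of Corollary 5.* We use the transformation of Babaioff et al. (2015), as stated in Babaioff et al. (2013, Theorem 2.2). It takes an ex-post monotone rule for $k$ agents with values in $[0,1]$, and a parameter $\mu\in(0,1)$. It returns a mechanism that:

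- calls the rule once and computes randomized payments, possibly negative, from the observed outcome;
- is truthful in expectation for every click table, and individually rational in every realization;
- produces the rule's own allocation with probability at least $1-k\mu$.

Apply it to the algorithm of Theorem 4 with $\mu=\sqrt{S/(kn)}$. The expected welfare decreases by at most $k\mu n=\sqrt{Skn}$. $\blacksquare$

## 7 Future Directions

Three questions remain. First, Theorem 4 requires knowing $S$. Without this knowledge, Theorem 3 gives $\tilde{\mathcal O}(S\sqrt{kn})$ for all $S$ at once, and we do not know whether a monotone algorithm can do better.

Second, we have not optimized the factor $\ln^{5/2}(kn)$. Deciding whether monotone tracking costs any logarithmic factor would require a sharper construction or a lower bound that uses monotonicity.

Finally, Proposition 9 matches the two algorithms one round at a time. This suffices for expected regret against a fixed table. Guarantees against an adaptive adversary would need control of the joint law of the actions.

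## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- M. Babaioff, R. Kleinberg, and A. Slivkins. Multi-parameter mechanisms with implicit payment computation. *EC*, 2013. arXiv:1302.4138.
- M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 2015.
- M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014.
- N. R. Devanur and S. M. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.
- J. D. Hartline and B. Lucier. Bayesian algorithmic mechanism design. *STOC*, 2010.
- E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
- M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
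- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- R. Killick, P. Fearnhead, and I. A. Eckley. Optimal detection of changepoints with a linear computational cost. *Journal of the American Statistical Association*, 2012.
- J. Komiyama, N. A. Mehta, and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
- G. Neu and G. Bartók. An efficient algorithm for learning with semi-bandit feedback. *ALT*, 2013.
- Omar, 2026. Two-arm result, as reported in Table 1 of arXiv:2612.32604.
- *Optimal ex-post monotone allocation in adversarial multi-armed bandits.* arXiv:2612.32604, 2026.
- A. Slivkins. Monotone multi-armed bandit allocations. *COLT*, 2011.
- J. Veness, M. White, M. Bowling, and A. György. Partition tree weighting. *Data Compression Conference*, 2013.

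## Appendix A. Notation

**Tree notation.** The tree $\mathcal T$ has $2n-1$ nodes, and each round lies in $H+1$ of them. We use three standard facts. A prefix or suffix of a node is a disjoint union of at most $H$ nodes. The same holds for $v\setminus w$ when $w\subseteq v$ are nodes. Any interval is a disjoint union of at most $2H$ nodes.

**Score notation.** The array $\hat X^t$ holds the scores of the main branch at the start of round $t$, and $X^t$ holds the ideal scores. In both sequences, the scores of a node $w$ and of its descendants stop changing after the last round of $w$. The same is therefore true of $M_w$ and $\Delta_{w,j}$.

## Appendix B. Proof of Lemma 8

Fix a pair $(v,j)$. Write $m=m_v$, $\gamma=\gamma_v$, $W=W_{v,j}(0)$ and $\lambda=\gamma^2\sigma^2/L$. The definition of $\gamma_v$ gives $\lambda\ge L\ge1$ and $\lambda\ge\gamma|v|/k$. In particular, $8\lambda\le m\le9\lambda$.

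**Step 1: Concentration.** For a geometric variable $G$ with mean $1/\gamma$ and $|\theta|\le1/2$,
$$\mathbb Ee^{\theta\gamma G}=\frac{\gamma}{e^{-\theta\gamma}-1+\gamma}\le\frac1{1-\theta}\le e^{\theta+\theta^2}.$$
Hence $\mathbb Ee^{\theta(\gamma W-m)}\le e^{m\theta^2}$. Markov's inequality with $\theta=\pm\sqrt{L/m}$ gives
$$\mathbb P\big(|\gamma W-m|>2\sqrt{mL}\big)\le2e^{-L}.$$
Since $2\sqrt{mL}\le6\gamma\sigma$, we have $\xi_{v,j}\in[-12\sigma,0]$ with probability at least $1-2e^{-L}$.

**Step 2: Exhaustion.** Let $c=\sum_{s\in v}z_{s,j}B_{s,v}$. Applying Lemma 7 conditionally on $z$ gives $\mathbb P(W\le N_j(v))=\mathbb P(c\ge m)$. The variable $c$ is a sum of independent Bernoulli variables, with mean at most $\gamma|v|/k\le m/8$. Chernoff's bound yields
$$\mathbb P(c\ge m)\le(e/8)^m\le e^{-L}.$$
A union bound over the pairs now gives $\mathbb P((\mathcal E\cap\mathcal F)^c)\le6kne^{-L}\le\varepsilon$, which proves (a).

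**Step 3: Smoothness.** We have $m/\gamma\ge8\gamma\sigma^2/L\ge8\sigma$, so $x\ge\beta_v$ implies $x\ge m/(4\gamma)$. Since $\gamma\le1/8$,
$$x-m\ge\frac m{8\gamma}\ge\frac{\gamma\sigma^2}{L}>0.$$
Also, $m-1-\gamma(x-1)\le m-\gamma x\le6\gamma\sigma$. From $f_v(x)=\binom{x-1}{m-1}\gamma^m(1-\gamma)^{x-m}$, we obtain
$$\frac{f_v(x)}{f_v(x-1)}=\frac{(x-1)(1-\gamma)}{x-m}=1+\frac{m-1-\gamma(x-1)}{x-m}\le1+\frac{6L}{\sigma},$$
which proves (b). $\blacksquare$

## Appendix C. Proof of Proposition 9

Fix $t$. Unless another round is named, "active" means active at round $t$. Write $\hat X=\hat X^t$. Define the scores that would result if no pair ever stopped collecting data:
$$\bar c_{v,j}:=\sum_{s\in v\cap[t-1]}z_{s,j}B_{s,v},\qquad \bar X_{v,j}:=\beta_v-W_{v,j}(\bar c_{v,j}).$$
The algorithm's counters are at most $\bar c$, so $\hat X\le\bar X$ entrywise.

Call an array $X$ *safe* if $X_{v,j}<\beta_v$ for every pair, and
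$$X_{v,j}<M_{v^-}(X)+M_{v^+}(X)\quad\text{for every pair }(v,j)\text{ that is inactive under }X.\tag{5}$$
Pairs at leaves are always active, so (5) concerns only internal nodes.

**Step 1: The array $X^t$ is safe on $\mathcal E\cap\mathcal F$.** The event $\mathcal F$ gives $X^t_{v,j}<\beta_v$ for every pair. Let $(v,j)$ be inactive, so that $M_w(X^t)>X^t_{w,j}+\Lambda$ for some $w\subsetneq v$. Partition $v\setminus w$ into nodes $u_1,\dots,u_h$ with $h\le H$. Label them with $j$, and use an optimal schedule on $w$. The resulting schedule does not use the block $v$, so on $\mathcal E$,
$$\begin{aligned}
M_{v^-}(X^t)+M_{v^+}(X^t)&>\Lambda+X^t_{w,j}+\sum_{r=1}^hX^t_{u_r,j}\\
&\ge\Lambda+N_j(v\cap[t-1])-12(H+1)\sigma\\
&\ge X^t_{v,j}.
\end{aligned}$$

**Step 2: If $\bar X$ is safe, then $p_{t,i}(\hat X)=p_{t,i}(\bar X)$.** We prove the following by induction on the height of $v$.

1. Each pair $(v,j)$ is active under $\hat X$ if and only if it is active under $\bar X$.
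2. If $(v,j)$ is active, then $\hat X_{v,j}=\bar X_{v,j}$.
3. $M_v(\hat X)=M_v(\bar X)$.

The first claim is immediate at leaves. At an internal node, $(v,j)$ is active exactly when each child $u$ satisfies two conditions: $(u,j)$ is active, and $\Delta_{u,j}\le\Lambda$ if $u\subseteq[t-1]$. By induction, the first condition has the same truth value for both arrays. When it holds, the two gaps $\Delta_{u,j}$ are equal. This proves the first claim.

For the second claim, gaps on finished nodes never change. A pair that is active at $t$ under $\hat X^t$ was therefore active at each $s<t$ under $\hat X^s$. Every success counted in $\bar c_{v,j}$ was then observed and recorded by the algorithm.

For the third claim, (5) and the induction hypothesis show that every inactive pair satisfies
$$\hat X_{v,j}\le\bar X_{v,j}<M_{v^-}(\bar X)+M_{v^+}(\bar X)=M_{v^-}(\hat X)+M_{v^+}(\hat X).\tag{6}$$
Inactive pairs can thus be omitted from (1) for both arrays, and the remaining terms agree. This completes the induction.

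The first claim gives $q_{t,j}(\hat X)=q_{t,j}(\bar X)$ for all $j$. By (6), under either array, a schedule containing an inactive pair can be strictly improved by splitting that block. The arrays agree on active pairs, so they have the same optimal schedules on $[n]$. The maximizers of $V_{t,\cdot}$ are exactly the arms that these schedules assign to round $t$. The two leaders therefore coincide, and (3) gives $p_{t,i}(\hat X)=p_{t,i}(\bar X)$.

**Step 3: Comparing the laws.** Condition on $z$. Each $z_s$ has at most one nonzero entry, so the counts $\bar c_{v,j}$ use disjoint sets of coins. They are thus independent, with laws $\mathrm{Binomial}(N_j(v\cap[t-1]),\gamma_v)$, and they are independent of the perturbations. By Lemma 7, $\bar X$ has the same law as the array with entries $\min\{X^t_{v,j},\beta_v\}$.

This truncated array is safe if and only if $X^t$ is safe, and in that case the two arrays are equal. Consequently,
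$$\alpha:=\mathbb E\big[p_{t,i}(\bar X)\mathbf 1\{\bar X\text{ safe}\}\big]=\mathbb E\big[p_{t,i}(X^t)\mathbf 1\{X^t\text{ safe}\}\big].$$
By Step 1 and Lemma 8(a), each of $\bar X$ and $X^t$ is unsafe with probability at most $\varepsilon$. Hence $\pi_{t,i}(y)\in[\alpha,\alpha+\varepsilon]$. The draws of round $t$ are independent of $\hat X$, so $\mathbb P(a_t=i)=\mathbb E\,p_{t,i}(\hat X)$. By Step 2, this also lies in $[\alpha,\alpha+\varepsilon]$. $\blacksquare$

## Appendix D. Proof of Proposition 10

Write $\Phi_t=M_{[n]}(X^t)$, $\ell_t=\ell_t(X^t)$, $\ell_t^+=\ell_t(X^{t+1})$ and $q_{t,i}=q_{t,i}(X^t)$. We have $\Phi_t=\max_iV_{t,i}(X^t)$ and $\Phi_{t+1}=\max_i\{V_{t,i}(X^t)+z_{t,i}\}$. Therefore
$$z_{t,\ell_t}\le\Phi_{t+1}-\Phi_t\le z_{t,\ell_t^+}.\tag{7}$$

**Step 1: Decomposing the regret.** The vector $z_t$ is independent of $(X^t,\xi)$ and has mean $y_t/k$. In particular, $\mathbb Ez_{t,\ell_t}\le1/k$. The event $\mathcal E$ depends only on $\xi$ and fails with probability at most $\varepsilon$. By (3), the quantity to be bounded is thus at most
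$$n\varepsilon+k\,\mathbb E\big[\mathbf 1_{\mathcal E}(T_1+T_2+T_3)\big],\tag{8}$$
where
$$T_1=N_j(I)-\sum_{t\in I}z_{t,\ell_t^+},\qquad T_2=\sum_{t\in I}\big(z_{t,\ell_t^+}-z_{t,\ell_t}\big),\qquad T_3=\sum_{t\in I}\sum_iq_{t,i}\big(z_{t,\ell_t}-z_{t,i}\big).$$

**Step 2: Bounding the comparator term $T_1$.** Work on $\mathcal E$, and let $I=[r,s]$. Take an optimal schedule for $X^r$, and let $(u,l)$ be its labeled block containing $r$. Let $Q$ be the total score of its blocks that end before $r$. Since $\xi\le0$,
$$\Phi_r\le Q+N_l(u\cap[r-1]).$$
Build a new schedule by keeping the blocks that end before $r$. Cover $u\cap[r-1]$ with at most $H$ nodes labeled $l$, and cover $[r,n]$ with at most $H$ nodes labeled $j$. Evaluating this schedule under $X^{s+1}$ gives
$$\Phi_{s+1}\ge Q+N_l(u\cap[r-1])+N_j(I)-24H\sigma\ge\Phi_r+N_j(I)-24H\sigma.$$
Summing the right inequality of (7) over $I$ yields $T_1\le24H\sigma$.

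**Step 3: Bounding the stability term $T_2$.** Condition on $z$, and fix $t$. If $z_t=0$, round $t$ contributes nothing. Otherwise, $z_{t,l}=1$ for exactly one arm $l$, and $X^{t+1}=X^t+D^{t,l}$.

Let $f$ be the joint mass function of the array $(W_{v,i}(0))_{v,i}$, and let $X^t(x)$ denote the ideal scores when this array equals $x$. Then $X^{t+1}(x)=X^t(x-D^{t,l})$. On $\mathcal E$, every entry satisfies $x_{v,i}\ge\beta_v$. Lemma 8(b) therefore gives $f(x)\le\kappa f(x-D^{t,l})$ with $\kappa=(1+6\eta)^{H+1}$. Hence
$$\mathbb P(\mathcal E,\ \ell_t^+=l\mid z)\le\kappa\sum_xf(x-D^{t,l})\,\mathbf 1\big\{\ell_t\big(X^t(x-D^{t,l})\big)=l\big\}=\kappa\,\mathbb P(\ell_t=l\mid z),$$
where the sum is over all integer arrays.

By (2), $6\eta(H+1)\le1$, so $\kappa\le1+12\eta(H+1)\le1+14H\eta$. Averaging over $z$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}(z_{t,\ell_t^+}-z_{t,\ell_t})\big]\le(\kappa-1)\,\mathbb Ez_{t,\ell_t}+\varepsilon\le\frac{14H\eta}{k}+\varepsilon .$$
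Summing over $t\in I$ and using (2) gives $\mathbb E[\mathbf 1_{\mathcal E}T_2]\le14\sigma/H+n\varepsilon$.

**Step 4: Bounding the growth of $\Phi$ over a node.** We claim that, on $\mathcal E$, every node $w=[r,s]$ satisfies
$$\Phi_{s+1}-\Phi_r\le M_w(X^{s+1})+12\sigma.\tag{9}$$
Take an optimal schedule for $X^{s+1}$. Any two nodes are nested or disjoint, so one of the following cases holds.

- The node $w$ lies inside one block, with label $l$. The schedule then has value $\Phi_{s+1}-N_l(w)$ under $X^r$, and $N_l(w)\le X^{s+1}_{w,l}+12\sigma\le M_w(X^{s+1})+12\sigma$.
- The node $w$ is a union of blocks, whose total score is at most $M_w(X^{s+1})$. Replace them with the single block $(w,1)$, whose score under $X^r$ is at least $-12\sigma$. The other blocks have the same scores under $X^r$ and $X^{s+1}$.

In both cases, some schedule has value at least $\Phi_{s+1}-M_w(X^{s+1})-12\sigma$ under $X^r$. This proves (9).

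**Step 5: Bounding the exploration term $T_3$.** Let $A_{v,i}$ be the set of rounds $t\in v$ at which $(v,i)$ is active under $X^t$. It is a prefix of $v$.

If $(v,i)$ is active at $t$, then so is $(u,i)$ for every node $u\subseteq v$. Expanding the product in the definition of $q_{t,i}$ from the leaf upwards gives
$$q_{t,i}=\frac1k\sum_{v\ni t}\gamma'_v\,\mathbf 1\{t\in A_{v,i}\},\qquad\gamma_v':=\gamma_v\prod_{u:\ t\in u\subsetneq v}(1-\gamma_u)\le\gamma_v.$$
The rates depend only on the lengths of the nodes, so $\gamma_v'$ does not depend on $t\in v$. Thus
$$T_3=\frac1k\sum_{v,i}\gamma_v'F_{v,i},\qquad F_{v,i}:=\sum_{t\in A_{v,i}\cap I}\big(z_{t,\ell_t}-z_{t,i}\big).$$

Suppose that the interval $A_{v,i}\cap I$ is nonempty, and let $t^*$ be its last round. Its other rounds split into at most $2H$ nodes $w\subsetneq v$, all contained in $[t^*-1]$. Since $(v,i)$ is active at $t^*$, each of these nodes satisfies, on $\mathcal E$,
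$$M_w(X^{t^*})\le X^{t^*}_{w,i}+\Lambda\le N_i(w)+\Lambda.$$
The value $M_w$ does not change after $w$ ends. The left inequality of (7) and inequality (9) therefore give $\sum_{t\in w}(z_{t,\ell_t}-z_{t,i})\le\Lambda+12\sigma$. Adding round $t^*$ and using (2),
$$F_{v,i}\le1+24H(H+2)\sigma\le32H^2\sigma .$$

The rates of the nodes with $\gamma_v>\eta$ sum to at most $\sum_v|v|/(H^2n)=(H+1)/H^2$. On $\mathcal E$, these nodes contribute at most $32(H+1)\sigma\le37H\sigma$ to $T_3$.

For the nodes with $\gamma_v=\eta$, we use $F_{v,i}\le\sum_{t\in v}z_{t,\ell_t}$. They contribute at most $\eta(H+1)\sum_tz_{t,\ell_t}$, whose expectation is at most $(H+1)\eta n/k\le2\sigma/H$. Hence $\mathbb E[\mathbf 1_{\mathcal E}T_3]\le37H\sigma+2\sigma/H$.

**Step 6: Conclusion.** Substituting the three bounds into (8), the regret on $I$ is at most
$$k\Big(61H\sigma+\frac{16\sigma}{H}\Big)+(k+1)n\varepsilon\le62kH\sigma+2kn\varepsilon .$$
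Since $kH\sigma=H^2\sqrt{knL}$, the proposition follows. $\blacksquare$
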